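# One-Feature Copying: A Short Proof of the Near Miss Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith and Rosenbloom proved that when a set of examples makes the candidate elimination algorithm converge on a tree-structured conjunctive concept, the positives and near misses in that set already do so. Their proof follows the least upper bound of the G set through the algorithm's updates. This article proves the same theorem with a single construction. If the positives and near misses admit a rival to the target, then copying one suitably chosen value from the rival into the target gives a second concept that fits every example. The only property of trees needed for this step is that the ancestors of a node form a chain. The argument extends to examples that do not suffice for convergence.

## Introduction

The *version space* of a set of examples consists of the concepts that cover all of its positives and none of its negatives. The candidate elimination (CE) algorithm [Mitchell, 1982] represents this space by its most specific members, S, and its most general members, G. The algorithm *converges* when both sets shrink to the target concept, C.

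Negative examples are of two kinds. A *near miss* [Winston, 1975] falls outside the target on exactly one feature, and a *far miss* falls outside it on several. Far misses are expensive, since they can make G exponentially large [Haussler, 1988]. Work on focusing [Young *et al.*, 1977; Bundy *et al.*, 1985] suggested that they are unnecessary for convergence. This was proved for tree-structured features in [Smith and Rosenbloom, 1990], where the result, called the Near Miss Convergence Theorem, justifies a polynomial learning algorithm.

Two later lines of work are close to this article. The first dispenses with boundary sets. Hirsh replaced G by the list of negatives [Hirsh, 1992], and Hirsh, Mishra, and Pitt reduced most version space operations to questions of consistency with the data [Hirsh *et al.*, 2004]. We borrow their viewpoint. The second is the study of teaching [Goldman and Kearns, 1995]. There, the lower bound for monotone monomials rests on the fact that only a near miss can separate the target from the target with one variable dropped. Our treatment of far misses is that same idea. Forming a hybrid of two tuples is also a standard device. What this article contributes is a choice of hybrid that disposes of every rival at once, whether it is more general than the target, more specific, or neither.

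We first compare the new proof with the earlier arguments, and then state and prove the theorem. An extension to non-convergent examples follows. We close by showing that the theorem fails for general feature hierarchies.

## Summary of the Proofs

The proof in [Smith and Rosenbloom, 1990] encodes concepts as integer vectors and introduces the least upper bound ⊔G. One lemma characterizes convergence in terms of ⊔G, using the earlier result that S is a singleton. A second lemma analyzes the CE update in two stages to show that a far miss leaves ⊔G unchanged.

The shortest alternative we know is to adapt the teaching argument to trees. Call it the *raising* argument. Its first stage builds the least concept covering the positives and uses convergence to identify that concept with C, so that any rival lies above C. Its second stage raises one value of C to its parent, staying below the rival, and uses convergence again to find a near miss that the rival covers.

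The *copying* argument given here has only one stage, because it never needs to show that the rival lies above C.

| | Original | Raising | Copying |
|---|---|---|---|
| Objects built | ⊔G, two intermediate G sets, and their value sets | two concepts | one concept |
| Analyzes the CE update | yes | no | no |
| Uses least common ancestors | yes | yes | no |
| Needs C to be the least concept covering the positives | yes | yes | no |

## Near Miss Convergence Theorem

Let $P$ be the positive examples of $C$, let $M$ be the near misses, and let $F$ be the far misses. The negatives are $N = M \cup F$. As in [Smith and Rosenbloom, 1990], the CE algorithm is initialized from a positive example, so $P$ is nonempty throughout.

**Theorem 1 (Smith and Rosenbloom)** *Suppose every feature is tree-structured. If the CE algorithm reaches $G = S = \{C\}$ on $P \cup F \cup M$, then it also reaches $G = S = \{C\}$ on $P \cup M$.*

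### Notation

There are $k$ features, and the values of each are the nodes of a rooted tree. For two values, $u \le v$ means that $v$ lies on the path from $u$ to the root, endpoints included. Concepts and examples are $k$-tuples of values, and $A \le B$ means that $A_j \le B_j$ for every feature $j$.

A concept $A$ *covers* an example $e$ if $e \le A$, and otherwise *excludes* it. By transitivity, if $A \le B$ then $A$ excludes everything that $B$ excludes. A concept is *consistent* with a set of examples $E$ if it covers the positives and excludes the negatives. The set of such concepts is written $V(E)$.

### Definitions and Observations

**Definition 1** *Feature $j$ is guilty for a negative example $e$ if $e_j \not\le C_j$. A near miss has exactly one guilty feature, and a far miss has at least two.*

Smith and Rosenbloom also classify negatives provisionally, against the current S. In their proof of the theorem $S = \{C\}$, so the two classifications agree.

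Of the CE algorithm we use only its specification: after it processes $E$, the sets S and G are the minimal and the maximal members of $V(E)$ [Mitchell, 1982].

**Observation 1** *If $E$ contains a positive example, then $G = S = \{C\}$ if and only if $V(E) = \{C\}$.*

Indeed, only finitely many concepts cover a given example, so each member of $V(E)$ lies between a minimal member and a maximal one. If both are $C$, then so is that member. The converse is immediate.

### Proof of Theorem 1

By Observation 1, $C$ is the only concept consistent with $P \cup F \cup M$, and we must show that no concept $H \ne C$ is consistent with $P \cup M$. Suppose there is such an $H$. For each feature $j$, the values $C_j$ and $H_j$ are comparable, since both lie on the path from a positive example's $j$th value to the root.

Choose a feature $i$ with $H_i \ne C_i$, taking one with $H_i < C_i$ if possible, and let

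$$D = (C_1, \ldots, C_{i-1},\, H_i,\, C_{i+1}, \ldots, C_k).$$

If $H_i < C_i$, then $D \le C$. Otherwise $C_j \le H_j$ for every $j$, and so $D \le H$. It follows that:

- $D$ covers $P$, because each of its values comes from $C$ or $H$, and both cover $P$.
- $D$ excludes $M$, because it lies below $C$ or $H$, and both exclude $M$.
- $D$ excludes $F$, because every far miss has a guilty feature $j \ne i$, and there $D_j = C_j$.

Thus $D \ne C$ is consistent with $P \cup F \cup M$, a contradiction. □

## Incompletely Learned Concepts

When the examples do not suffice for convergence, some far misses may matter. Copying several values instead of one limits which ones can. Let $C$ be consistent with $P \cup N$, and let $N_r$ be the set of negatives with at most $r$ guilty features. Theorem 1 is the case $r = 1$ of the following statement.

**Theorem 2** *Suppose every feature is tree-structured, and let $r \ge 1$. If every member of $V(P \cup N)$ differs from $C$ on fewer than $r$ features, then $V(P \cup N_r) = V(P \cup N)$.*

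### Proof of Theorem 2

Clearly $V(P \cup N) \subseteq V(P \cup N_r)$. Conversely, let $H \in V(P \cup N_r)$. As before, $C_j$ and $H_j$ are comparable for every $j$.

Suppose $H$ differs from $C$ on at least $r$ features. Form $D$ from $C$ by copying the values of $H$ on exactly $r$ of them, taking those with $H_i < C_i$ first. If only features of this kind are copied, then $D \le C$. Otherwise all features of this kind are copied, and $D \le H$. Hence $D$ covers $P$ and excludes $N_r$, for the reasons given in the proof of Theorem 1. Every other negative has more than $r$ guilty features, so $D$ keeps the value of $C$ on one of them and excludes that negative too. Thus $D \in V(P \cup N)$ differs from $C$ on $r$ features, contrary to the hypothesis.

So $H$ differs from $C$ on fewer than $r$ features. It therefore agrees with $C$ on some guilty feature of each negative outside $N_r$, and $H \in V(P \cup N)$. □

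The set $N_r$ cannot be replaced by $N_{r-1}$. Take $r$ features, each with root ANY and leaves 0 and 1. Let $(0, \ldots, 0)$ be both the target and the only positive, and let $(1, \ldots, 1)$ be the only negative. The version space is $\{0, \mathrm{ANY}\}^r$ with $(\mathrm{ANY}, \ldots, \mathrm{ANY})$ removed, so the hypothesis holds. The negative has exactly $r$ guilty features, and discarding it enlarges the version space.

## Conclusions and Limitations

Far misses are unnecessary for convergence because any rival that survives the positives and near misses yields a surviving rival that differs from the target on one feature. No far miss can eliminate such a concept.

The proof depends on values with a common descendant being comparable. When a value may have several parents, the theorem itself can fail. Take two features, each with leaves $0, 1, a, b$, a value $A$ above $0, 1, a$, a value $B$ above $0, 1, b$, and ANY above both $A$ and $B$. Let the target be $(A, A)$. The positives $(0,0)$ and $(1,1)$ leave the nine concepts in $\{A, B, \mathrm{ANY}\}^2$. The near misses $(a,b)$ and $(b,a)$ reduce these to $(A,A)$ and $(B,B)$. Adding the far miss $(b,b)$ gives convergence, so that far miss cannot be discarded.
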